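\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Partial $\ell_1$ optimization in random linear systems -- large deviations beyond Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Gaussian linear systems, Stojnic computed the exponential rates at which partial $\ell_1$ optimization fails above its phase transition and succeeds below it. We study matrices with i.i.d.\ entries of an arbitrary centered law of finite variance. For every such law we determine the failure exponent. It is the larger of the Gaussian exponent and the exponent of the event that a column vanishes or two columns coincide. In particular, it equals the Gaussian exponent for every law without atoms. The success exponent equals the Gaussian one whenever the law is symmetric or the signs of the signal are balanced, and an example shows that this condition cannot be dropped. The results also cover the standard and the hidden partial $\ell_1$.
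\end{abstract}

\noindent{\bf Index Terms: Large deviations; universality; linear systems of equations; partial $\ell_1$.}

\section{Introduction}

Let $A\in\R^{m\times n}$, let $\tilde x\in\R^n$ have $k$ nonzero entries, and suppose that a subset $\Pi$ of its support is known. The \emph{partial} $\ell_1$ of \cite{VL,S10} tries to recover $\tilde x$ from $A\tilde x$ by solving
\begin{equation}\label{prog}
\min\ \sum_{j\notin\Pi}|x_j|\qquad\text{subject to}\qquad Ax=A\tilde x .
\end{equation}
The standard $\ell_1$ is the case $\Pi=\emptyset$. We say that \eqref{prog} \emph{succeeds} if $\tilde x$ is its only minimizer, so ties count as failures. For random $A$ and deterministic $\tilde x$, let $P_{cor}$ be the probability of success and let $P_{err}=1-P_{cor}$. We work in the linear regime
\begin{equation}\label{regime}
m/n\to\alpha,\qquad k/n\to\beta,\qquad |\Pi|/k\to\eta,\qquad 0<\beta<\alpha<1,\quad 0\le\eta<1 .
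\end{equation}

For Gaussian $A$ there is a phase transition (PT) at a value $\alpha_w=\alpha_w(\beta,\eta)$; see \cite{Don} for $\eta=0$ and \cite{S10,S13} in general. The main theorem of Stojnic's paper \cite{S16} is the corresponding large deviation principle (LDP). It gives an explicit function $I_{ldp}$ such that $P_{err}=e^{nI_{ldp}+o(n)}$ for $\alpha>\alpha_w$ (the upper tail) and $P_{cor}=e^{nI_{ldp}+o(n)}$ for $\alpha<\alpha_w$ (the lower tail). Finite-dimensional formulas \cite{S16f} and descriptions of the transition window \cite{ALMT,GNP,Kab} are also known. All of these results use rotational invariance.

For other matrices, universality of the \emph{location} of the PT was observed by Donoho and Tanner \cite{DT}. It was proved for broad classes of independent entries in \cite{BLM,OT}, and for many structured matrices in \cite{CZJDL}. Small ball arguments give exponential bounds on $P_{err}$ with unspecified constants \cite{Tro}. These results do not identify the exponents, and we know of no published determination of them for non-Gaussian i.i.d.\ entries, even for random signs and $\eta=0$.

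Call a law \emph{admissible} if it has mean zero and variance one. Let the entries of $A$ be independent copies of a variable $\xi$ with a fixed admissible law, and put
\[
p_\xi=\max\{P(\xi_1=0),\,P(\xi_1=\xi_2)\},
\]
where $\xi_1,\xi_2,\dots$ are independent copies of $\xi$. Our main result, Theorem \ref{thm:main}, states that
\[
\lim_{n\to\infty}\frac{\log P_{err}}n=\max\{I_{ldp},\ \alpha\log p_\xi\}\quad(\alpha>\alpha_w),
\qquad
\lim_{n\to\infty}\frac{\log P_{cor}}n=I_{ldp}\quad(\alpha<\alpha_w).
\]
The first formula needs no further assumption. The second holds if $\xi$ is symmetric, or if $\tilde x$ has asymptotically as many positive as negative entries outside $\Pi$. In the remaining case we prove two-sided bounds and show that the second formula can be false. The Gaussian theorem of \cite{S16} is an input to our proofs.

Several ideas come from earlier work. The two events defining $p_\xi$ are familiar from the singularity problem for discrete matrices \cite{Tik,JSS}. Splitting a vector into a sparse and a delocalized part is standard \cite{RV}, and was used for large deviations of the top eigenvalue in \cite{CDG}. Lemma \ref{lem:inv} combines Lindeberg's replacement method with the soft minimum and the polynomial approximation of Montanari and Saeed \cite{MS}, but controls relative errors. An entrywise multiplicative Lindeberg principle, under exponential moments, appears in \cite{Kim}. Random rounding is used as in \cite{Liv}. The use of Gordon's inequality in the lower tail follows \cite{S16}.

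The main difficulty is that null vectors and dual certificates need not be delocalized on a rare event. In the upper tail, the sparse part of a null vector turns out to cost at most one equation, unless it is almost the whole vector. In the lower tail, the sparse part of a certificate shifts a box of constraints. We show that, after averaging over supports and signs, no shift improves the exponent.

Section \ref{sec:gauss} recalls the Gaussian results. Section \ref{sec:ldp} treats the two tails for general entries and ends with the main theorem and examples. Section \ref{sec:hidden} covers the hidden partial $\ell_1$.

\section{Partial $\ell_1$ -- Gaussian phase transitions and exponents}\label{sec:gauss}

Let $S$ be the part of the support outside $\Pi$, and let $\sigma\in\{\pm1\}^S$ be the signs of $\tilde x$ on $S$. Put $K=\Pi\cup S$ and $Z=K^c$. We write $a^j$ for the columns of $A$, and $A_J$ for the submatrix with columns in $J$. For $\tau>0$ set
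\[
h_\tau(w)=\tau\,\sigma\cdot w_S+\|w_Z\|_1,\qquad h=h_1,\qquad
\mu(A)=\min\{h(w)/\sqrt n:\ Aw=0,\ \|w\|_2=1\}.
\]
The function $h$ is the directional derivative of the objective at $\tilde x$. Hence \eqref{prog} fails exactly when $\mu(A)\le0$.

For an interval $U$, a \emph{$U$-certificate} is a vector $y\in\R^m$ with
\[
A_\Pi^Ty=0,\qquad A_S^Ty=\sigma,\qquad a^j\cdot y\in U\quad(j\in Z).
\]
We call $A$ \emph{$U$-certified} if it has such a certificate and $A_K$ is injective. Deleting columns preserves this property. The following criterion is standard; compare \cite{Fuc}.

\begin{lemma}\label{lem:cert}
We have $h_\tau>0$ on $\ker A\setminus\{0\}$ if and only if $A$ is $(-1/\tau,1/\tau)$-certified.
\end{lemma}
\begin{proof}
Given a certificate $y$ and $w\in\ker A$, we have
\[
h_\tau(w)=h_\tau(w)-\tau y^TAw\ge\sum_{j\in Z}(1-\tau|a^j\cdot y|)|w_j|.
\]
This is positive unless $w_Z=0$, and then injectivity gives $w=0$.

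Conversely, suppose $h_\tau>0$ on $\ker A\setminus\{0\}$. Since $h_\tau$ is linear on vectors supported in $K$, the matrix $A_K$ is injective. By compactness, $h_\tau(w)-c\|w_Z\|_1\ge0$ on $\ker A$ for some $c\in(0,1)$. By the Hahn--Banach theorem, this sublinear function dominates a linear functional vanishing on $\ker A$. Write that functional as $w\mapsto\tau y^TAw$. Then $y$ is a certificate.
\end{proof}

It is convenient to use the parameters
\[
f=\eta\beta,\qquad s=(1-\eta)\beta,\qquad z=1-\beta,\qquad d=\alpha-\beta .
\]
Thus $0<d<z$, $s>0$ and $\alpha=f+s+d$. Define
\[
\psi(d,s,z)=\frac{z\,e^{-y_*^2}}{\sqrt\pi(d+s)y_*},\qquad\text{where } \erfc y_*=d/z .
\]
By \cite[Section 2]{S16}, $\psi$ increases with $\alpha$ and equals $1$ at $\alpha=\alpha_w$. Let $y_1,y_0>0$ solve
\begin{equation}\label{y01}
\sqrt\pi(d+s)\,y_1e^{y_1^2}\erf y_1=z-d,\qquad
\sqrt\pi(d+s)\,y_0e^{y_0^2}\erfc y_0=d .
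\end{equation}
Both left sides are strictly increasing. In the notation of \cite{S16}, $\erf y_i=(1-\alpha)/(1-\beta_i)$. The Gaussian rate is
\begin{equation}\label{Psi}
I_{ldp}=\Psi(d,s,z)=(d+s)\log\frac{y_1}{y_0}+z\log\frac{z\erf y_1}{z-d}
+s\log\frac{d\erf y_1}{(z-d)\erfc y_0}.
\end{equation}
With $H(a,b)=(a+b)\log(a+b)-a\log a-b\log b$, it also has the form \cite[Section 3.3]{S16}
\begin{equation}\label{Psi2}
\Psi=H(d,z-d)+\min_{y\ge0}\{(d+s)y^2+d\log\erfc y\}-\min_{y>0}\{(d+s)y^2-(z-d)\log\erf y\}.
\end{equation}
The functions $\psi$ and $\Psi$ are continuous, and homogeneous of degrees $0$ and $1$.

\begin{theorem}[{\cite[Theorem 8]{S16}}]\label{thm:gauss}
Let $A$ have i.i.d.\ standard normal entries. If $\psi>1$, then $n^{-1}\log P_{err}\to\Psi$. If $\psi<1$, then $n^{-1}\log P_{cor}\to\Psi$.
\end{theorem}

\subsection{The Gaussian exponents are stable}\label{sec:stable}

From now on $G$ denotes a standard Gaussian matrix, and all estimates are for sufficiently large $n$.

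A rotation of the coordinates in $S$ turns $h_\tau$ into $\tau\sqrt{|S|}\,w_0+\|w_Z\|_1$, where $w_0$ is one coordinate. The other $k-1$ coordinates of $K$ do not appear. Projecting out their columns leaves a Gaussian matrix with $m-k+1$ rows. So the probability that $h_\tau>0$ on $\ker G\setminus\{0\}$ depends only on $(m-k,\tau^2|S|,|Z|)$. It increases with the first parameter and decreases with the other two.

Every triple with $0<d<z$ and $s>0$ is proportional to one arising from \eqref{regime}. By monotonicity and continuity, Theorem \ref{thm:gauss} therefore holds for $h_\tau$ whenever $(m-k,\tau^2|S|,|Z|)/n\to(d,s,z)$.

We also use a standard consequence of \cite[Lemma 4.1]{CD} and Gaussian concentration.
\begin{itemize}
\item[(G)] For $\eps,M>0$ there is $c>0$ with the following property. If $D+\eps n\le N\le2n$, then with probability at least $1-e^{-Mn}$ all singular values of an $N\times D$ Gaussian matrix lie in $[c\sqrt n,\sqrt n/c]$.
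\end{itemize}

\begin{lemma}\label{lem:margin}
If $\psi>1$, then $\limsup_n|n^{-1}\log P(\mu(G)\le\kappa)-\Psi|\to0$ as $\kappa\to0$ from either side.
\end{lemma}
\begin{proof}
Fix $M>|\Psi|+1$. By (G) and a union bound, outside an event of probability $e^{-Mn}$, the bounds in (G) hold with one $c\in(0,1)$ for $G^T$ and for all $G_{K\cup J}$ with $J\subset Z$, $|J|=\lfloor dn/2\rfloor$.

Let $w\in\ker G$ be a unit vector, let $J$ index its largest coordinates in $Z$, and put $t=\|w_{Z\setminus J}\|_2$. Then $c(1-t)\le t/c$ and $t\le\|w_Z\|_1/\sqrt{|J|}$. Hence $\|w_Z\|_1\ge c'\sqrt n$ for a constant $c'>0$.

Now use $h_\tau(w)=\tau h(w)+(1-\tau)\|w_Z\|_1$. For fixed $\tau_-<1<\tau_+$ and small $|\kappa|$, it gives
\[
h_{\tau_-}(w)\le0\ \Longrightarrow\ h(w)\le\kappa\sqrt n\ \Longrightarrow\ h_{\tau_+}(w)\le0 .
\]
Apply Theorem \ref{thm:gauss} to $h_{\tau_\pm}$ and let $\tau_\pm\to1$.
\end{proof}

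\section{Partial $\ell_1$ -- large deviations for general entries}\label{sec:ldp}

An event is \emph{negligible} if, for every $M$, its probability is eventually at most $e^{-Mn}$. A vector $v$ is \emph{$L$-flat} if $\|v\|_2\le L$ and $\|v\|_\infty\le Ln^{-1/10}$. We measure residuals by
\[
|x|_*=\sum_i\min\{|x_i|,1\},
\]
which satisfies the triangle inequality. Each equation contributes at most one to this sum, and this is why second moments will suffice.

\subsection{Changing the law of the entries}

In this subsection $B$ is an $N\times D$ matrix with i.i.d.\ admissible entries and rows $b_i$, where $N\le2n$ and $D\le n$.

\begin{lemma}\label{lem:inv}
Fix $L,\delta,M>0$, and let $B'$ be an $N\times D$ matrix with i.i.d.\ entries of a second admissible law. Let $X\subset\R^D$ consist of at most $e^{Ln}$ vectors, all $L$-flat. Let $\ell_i:\R\to[0,1]$ be $1$-Lipschitz, and put $F(B)=\min_{v\in X}\sum_i\ell_i(b_i\cdot v)$. Then
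\[
P(F(B)\le t)\le e^{o(n)}P(F(B')\le t+\delta n)+e^{-Mn},
\]
uniformly in $N,D,X,t$ and the functions $\ell_i$.
\end{lemma}
\begin{proof}
Put $\lambda=2L/\delta$, $a=2(M+1)/\delta$, and
\[
F_\lambda=-\frac1\lambda\log\sum_{v\in X}\exp\Big(-\lambda\sum_i\ell_i(b_i\cdot v)\Big),\qquad \phi(x)=e^{-a(x-t)_+}.
\]
Since $F-\delta n/2\le F_\lambda\le F$, we have
\[
\mathbf 1\{F\le t\}\le\phi(F_\lambda)\le\mathbf 1\{F\le t+\delta n\}+e^{-(M+1)n}.
\]
We replace the rows one at a time. It suffices to show that each replacement multiplies $E\phi(F_\lambda)$ by $1+o(1)$, uniformly.

Condition on all rows except row $i$, which we call $b$. Let $F_0$ be the value of $F_\lambda$ without that row. Let $\langle\cdot\rangle$ be the average over $v\in X$ with weights proportional to $\exp(-\lambda\sum_{j\ne i}\ell_j(b_j\cdot v))$. Then
\[
F_\lambda=F_0-\lambda^{-1}\log V(b),\qquad V(b)=\big\langle e^{-\lambda\ell_i(b\cdot v)}\big\rangle\in[e^{-\lambda},1].
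\]
Thus $\phi(F_\lambda)=\phi(F_0)\chi(V(b))$, where $\chi$ takes values in $[e^{-a},1]$ and has Lipschitz constant at most $ae^\lambda/\lambda$.

For each integer $q\ge1$, averaging over independent copies $v^1,\dots,v^q$ gives
\[
EV(b)^q=\Big\langle E\prod_{r=1}^qe^{-\lambda\ell_i(b\cdot v^r)}\Big\rangle .
\]
Let $b'$ be a row of $B'$. The bounded Lipschitz distance between the laws of $(b\cdot v^r)_{r\le q}$ and $(b'\cdot v^r)_{r\le q}$ tends to zero, uniformly over $L$-flat $q$-tuples. Indeed, every sequence of such tuples has a subsequence along which the Gram matrices converge. Along it, the two vectors have the same Gaussian limit by Lindeberg's central limit theorem. Hence $EV(b)^q-EV(b')^q=o(1)$ uniformly, for each $q$.

Bernstein polynomials approximate $\chi$ to any accuracy, with degree and coefficients bounded in terms of that accuracy, $a$ and $\lambda$. So $E\chi(V(b))-E\chi(V(b'))=o(1)$ uniformly. Both expectations are at least $e^{-a}$, and their ratio is therefore $1+o(1)$.
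\end{proof}

Let $\mathbb L_\delta=(\delta/\sqrt n)\mathbb Z^D$. By comparing volumes, a centered ball of radius $r\ge\delta$ contains at most $C^n(r/\delta)^D$ points of $\mathbb L_\delta$, with $C$ absolute. Call a row \emph{short} if its Euclidean norm is at most $2\sqrt n$.

\begin{lemma}\label{lem:round}
Fix $\delta>0$. Outside a negligible event, all but $\delta n$ rows of $B$ are short. In that case every $x\in\R^D$ has a rounding $\hat x\in\mathbb L_\delta$ with
\[
\|\hat x-x\|_\infty\le\delta/\sqrt n,\qquad |B(\hat x-x)|_*\le3\delta n .
\]
\end{lemma}
\begin{proof}
By the law of large numbers, a row fails to be short with probability $o(1)$. More than $\delta n$ rows do so with probability at most $4^n(o(1))^{\delta n}$.

Now fix $B$ and $x$. Round the coordinates of $x$ independently to neighboring grid points, preserving their means. Each rounding error has variance at most $\delta^2/(4n)$. So $E|b_i\cdot(\hat x-x)|\le\delta$ for every short row, and $E|B(\hat x-x)|_*\le3\delta n$. Some outcome achieves this bound.
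\end{proof}

The next lemma turns approximate solutions into exact solutions of almost all the equations.

\begin{lemma}\label{lem:corr}
Fix $\eps\in(0,1)$ and $M>0$.

(a) For small enough $\rho>0$, with probability at least $1-e^{-Mn}$, we have $|Bx|_*\le\eps n$ for all $\|x\|_2\le\rho$.

(b) Suppose $N\le D-\eps n$ and fix $\rho>0$. For small enough $\delta>0$, the following holds with probability at least $1-e^{-Mn}$. For every $r\in\R^N$ with $|r|_*\le\delta n$ there is $x$ with $\|x\|_2\le\rho$ such that $Bx-r$ has at most $\eps n$ nonzero coordinates.
\end{lemma}
\begin{proof}
(a) Round $x$ to $\mathbb L_\rho$. There are at most $(2C)^n$ possible $\hat x$, all of norm at most $2\rho$. For each of them, $P(|b_i\cdot\hat x|>\eps/8)\le(16\rho/\eps)^2$. The probability that this happens in more than $\eps n/4$ rows for some $\hat x$ is at most $(8C)^n(16\rho/\eps)^{\eps n/2}$. Otherwise $|Bx|_*\le\eps n/2+3\rho n$. Take $\rho$ small.

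(b) We first show that, for small $c>0$, with probability at least $1-e^{-Mn}$,
\begin{equation}\label{flatinv}
\|B^Ty\|_2\ge c\sqrt n\qquad\text{whenever }\ \|y\|_\infty\le n^{-1/2}\ \text{ and }\ \|y\|_2^2\ge\eps/2 .
\end{equation}
Suppose $y$ violates \eqref{flatinv}. Lemma \ref{lem:round} for $B^T$ gives a $2$-flat $\hat y\in\mathbb L_c$ with $\|\hat y\|_2\ge\sqrt\eps/2$ and $|B^T\hat y|_*\le4cn$. For fixed such $\hat y$, the central limit theorem gives, uniformly,
\[
E\exp\big(-c^{-1}\min\{|(B^T\hat y)_j|,1\}\big)\le C_\eps c .
\]
Markov's inequality and a union bound give total probability at most $C^n(2/c)^Ne^{4n}(C_\eps c)^D\le(C'_\eps c^{\eps})^n$. This proves \eqref{flatinv}.

Put $t=2\rho/c$, and take $\delta\le\min\{\eps/2,\rho^2/(2t)\}$. Obtain $r'$ from $r$ by setting to zero the coordinates of modulus greater than $1$. There are at most $\delta n$ of them, and $\|r'\|_1\le\delta n$. Let $x$ minimize
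\[
\tfrac12\|x\|_2^2+\tfrac tn\|Bx-r'\|_1 .
\]
Comparison with $0$ gives $\|x\|_2^2\le2t\delta\le\rho^2$. Optimality gives $x=-tB^Ty/\sqrt n$, where $\|y\|_\infty\le n^{-1/2}$, and $|y_i|=n^{-1/2}$ wherever $(Bx-r')_i\ne0$. If there were more than $\eps n/2$ such indices, \eqref{flatinv} would give $\|x\|_2\ge tc=2\rho$, a contradiction.
\end{proof}

\subsection{Upper tail}

\subsubsection{Emergence of $p_\xi$}

\begin{lemma}\label{lem:small}
We have $\limsup_{t\downarrow0}\sup_uP(|\sum_ju_j\xi_j|\le t)\le p_\xi$, where $u$ ranges over unit vectors of all dimensions.
\end{lemma}
\begin{proof}
Take a sequence of pairs $(t,u)$ with $t\to0$, and order the coordinates of each $u$ by decreasing modulus. Along a subsequence, $u_1\to a$ and $u_2\to b$.

If $b=0$, Lindeberg's theorem shows that the sum converges in law to $a\xi_1+\sqrt{1-a^2}\,g$, with $g$ an independent standard normal. The mass of this limit at zero is $0$ or $P(\xi_1=0)$, and the portmanteau theorem applies.

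If $b\ne0$, then $a\neq0$. Conditioning on $\xi_3,\xi_4,\dots$ bounds the probability by $\sup_xP(|u_1\xi_1+u_2\xi_2-x|\le t)$. By tightness and the portmanteau theorem, the upper limit of this is at most the largest atom of $a\xi_1+b\xi_2$. By Cauchy--Schwarz, an atom at $x$ has mass
\[
\sum_yP(\xi=y)\,P\big(\xi=(x-by)/a\big)\le\sum_yP(\xi=y)^2=P(\xi_1=\xi_2).\qedhere
\]
\end{proof}

Both events in the definition of $p_\xi$ cause failure. Take $i\in S$ and $j\in Z$. If $a^i=0$, then $w=-\sigma_ie_i$ is a null vector with $h(w)<0$. If $a^i=a^j$, then $w=\sigma_i(e_j-e_i)$ is a null vector with $h(w)=0$. Hence
\begin{equation}\label{atoms}
P_{err}\ge p_\xi^{\,m}.
\end{equation}

\subsubsection{Comparing two laws}

The next theorem uses only that $h$ is positively homogeneous and $1$-Lipschitz for the $\ell_1$ norm.

\begin{theorem}\label{thm:comp}
Let $m/n\to\alpha\in(0,1)$, and fix $\eps\in(0,\alpha)$ and $\kappa\in[-1,0]$. Let $A$ be $m\times n$ with i.i.d.\ admissible entries distributed as $\xi$. Let $A'$ be $(m-\lfloor\eps n\rfloor)\times n$ with i.i.d.\ entries of any admissible law. Then, for large $n$,
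\[
P(\mu(A)\le\kappa)\le e^{\eps n}\Big[(p_\xi+\eps)^m+P(\mu(A')\le\kappa+\eps)\Big].
\]
\end{theorem}
\begin{proof}
\emph{Constants.} Take $M$ with $e^{-M}<\eps$. By Lemma \ref{lem:small}, choose $\lambda\ge1$ such that
\begin{equation}\label{lap}
E\exp\Big(-\lambda\min\Big\{\Big|\sum_ju_j\xi_j\Big|,1\Big\}\Big)\le p_\xi+\eps\qquad\text{for all }\|u\|_2\ge\tfrac12 .
\end{equation}
Put $\eps_1=\eps/(8\lambda)$. Take $\rho\le1/4$ from Lemma \ref{lem:corr}(a) for $A$ and $\eps_1$, and put $\rho_2=\eps\rho/20$. Choose $0<\eps_2<\min\{\eps/2,1-\alpha\}$ so that $q=\lfloor\eps_2n\rfloor$ satisfies $\binom nq\le e^{\eps n/4}$. Finally choose $\delta\le\min\{\eps_1,\rho_2,\eps_2^2/16\}$ so that, for the law of $A'$, Lemma \ref{lem:corr}(b) holds with $(\eps_2,\rho_2,2\sqrt\delta)$ in place of $(\eps,\rho,\delta)$.

\emph{Splitting a null vector.} Let $w$ be a unit null vector with $h(w)\le\kappa\sqrt n$. Round it to $\hat w\in\mathbb L_\delta$, so that $|A\hat w|_*\le3\delta n$. Write $\hat w=u+v$, where $u$ keeps the coordinates of modulus greater than $n^{-1/10}$. Then $u$ has at most $4n^{1/5}$ nonzero entries and $\|u\|_1\le4n^{1/10}$. In particular, there are only $e^{o(n)}$ possible $u$.

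\emph{The case $\|v\|_2\le\rho$.} Here $\|u\|_2\ge1/2$. On the event of Lemma \ref{lem:corr}(a) we have $|Au|_*\le4\eps_1n$. For fixed $u$, Markov's inequality and \eqref{lap} bound the probability of this by $e^{\eps n/2}(p_\xi+\eps)^m$.

\emph{The case $\|v\|_2>\rho$.} Here $v$ belongs to the deterministic set
\[
X=\{v\in\mathbb L_\delta:\ \|v\|_\infty\le n^{-1/10},\ \ \rho<\|v\|_2\le1+\delta,\ \ h(v)\le(\kappa+2\delta)\sqrt n\}.
\]
Fix $u$ and condition on the columns in its support. This fixes $r=Au$. Apply Lemma \ref{lem:inv} to the other columns, with $\ell_i(t)=\min\{|t+r_i|,1\}$ and with those $v\in X$ that vanish on the support of $u$. The conditional probability of the present case is then at most
\[
e^{o(n)}P\big(\exists v\in X:\ |Gv+r|_*\le4\delta n\big)+e^{-Mn}.
\]

In this Gaussian event, there is a set $I$ of $m-q$ rows on which $|(Gv+r)_i|\le\sqrt\delta$. For fixed $I$, multiply these rows on the left by a matrix with $m'=m-q-1$ orthonormal rows, all orthogonal to $r_I$. This removes $r$ and leaves a standard Gaussian $m'\times n$ matrix $G'$ with $\|G'v\|_2\le\sqrt{\delta n}$. Hence $|G'v|_*\le\sqrt\delta\,n$.

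Let $A''$ be $m'\times n$ with the entry law of $A'$. A union bound over $I$ and a second use of Lemma \ref{lem:inv} bound the Gaussian probability by
\[
e^{\eps n/4+o(n)}\Big[P\big(\exists v\in X:\ |A''v|_*\le2\sqrt\delta\,n\big)+e^{-Mn}\Big].
\]
Given such a $v$, Lemma \ref{lem:corr}(b) provides $w'$ with $\|w'-v\|_2\le\rho_2$ that is annihilated by at least $m'-q$ rows of $A''$. It satisfies $\rho/2\le\|w'\|_2\le1+2\rho_2$ and $h(w')\le(\kappa+3\rho_2)\sqrt n$. Since $-1\le\kappa\le0$,
\[
\frac{h(w')}{\sqrt n\,\|w'\|_2}\le\frac{\kappa}{1+2\rho_2}+\frac{6\rho_2}{\rho}\le\kappa+\eps .
\]
Also $m'-q\ge m-\lfloor\eps n\rfloor$, and deleting rows can only decrease $\mu$. A union bound over the sets of $m'-q$ rows shows that the probability in brackets is at most $e^{\eps n/4}P(\mu(A')\le\kappa+\eps)+e^{-Mn}$.

Summing over $u$ and over both cases gives
\[
P(\mu(A)\le\kappa)\le e^{\eps n/2+o(n)}\big[(p_\xi+\eps)^m+P(\mu(A')\le\kappa+\eps)+e^{-Mn}\big].
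\]
The last term in brackets is smaller than the first.
\end{proof}

\begin{theorem}\label{thm:upper}
For every admissible law and $\alpha>\alpha_w$, we have $n^{-1}\log P_{err}\to\max\{\Psi,\alpha\log p_\xi\}$, where $\log0=-\infty$.
\end{theorem}
\begin{proof}
Let $G_{\alpha'}$ be Gaussian with $\lfloor\alpha'n\rfloor$ rows. Fix $\alpha'\in(\alpha_w,\alpha)$. For small $\eps$, Theorem \ref{thm:comp} with $\kappa=0$ and Gaussian $A'$ gives
\[
P_{err}\le e^{\eps n}\big[(p_\xi+\eps)^m+P(\mu(G_{\alpha'})\le\eps)\big].
\]
Let $n\to\infty$, then $\eps\to0$ using Lemma \ref{lem:margin}, and then $\alpha'\to\alpha$. This proves the upper bound.

Next fix $\alpha'\in(\alpha,1)$. Apply Theorem \ref{thm:comp} with the laws exchanged, with $m+\lfloor\eps n\rfloor$ Gaussian rows and $\kappa=-\eps$. The Gaussian law has no atoms, so for small $\eps$
\[
P(\mu(G_{\alpha'})\le-\eps)\le e^{\eps n}\big[\eps^m+P_{err}\big].
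\]
The same limits give $\liminf n^{-1}\log P_{err}\ge\Psi$. Combine this with \eqref{atoms}.
\end{proof}

\subsection{Lower tail}

\subsubsection{Transferring certificates}

The columns fall into four classes: $\Pi$, $Z$, and the two sign classes $S_+,S_-$ of $S$. The probability of being certified depends on the classes only through their sizes.

\begin{lemma}\label{lem:transfer}
Fix $L,M>0$, $\kappa\in(0,1)$ and $\eps\in(0,d/4)$. Let $U_0$ be a closed interval and let $U\supset U_0+(-\kappa,\kappa)$ be an interval. Add $\lfloor\eps n\rfloor$ columns to each class. Let $q_n$ be the probability that a Gaussian matrix for this enlarged problem has a $U_0$-certificate of norm at most $L$. Then, for the original problem and any admissible law,
\[
P(A\text{ is $U$-certified})\ge e^{-\eps n}q_n-e^{-Mn}.
\]
\end{lemma}
\begin{proof}
Until the last paragraph, $A$, $G$ and $K$ refer to the enlarged problem. Choose $\eps_1\le\eps/4$ so that there are at most $e^{\eps n/2}$ sets of at most $3\eps_1n$ columns. Take $\rho$ from Lemma \ref{lem:corr}(a) for $A^T$ and $\kappa\eps_1/2$. Take $\delta\le\kappa\eps_1/8$ so that Lemma \ref{lem:corr}(b) holds for $A_K^T$ with $(\eps_1,\rho,4\delta)$.

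If $y$ is a certificate for $G$ and $O$ is orthogonal, then $Oy$ is a certificate for $OG$. Taking $O$ uniformly at random shows that $G$ has an $L$-flat $U_0$-certificate with probability at least $q_n/2$.

Let $\ell_j(t)$ be the distance, truncated at $1$, from $t$ to the set prescribed for column $j$, namely $\{0\}$, $\{\sigma_j\}$ or $U_0$. Apply Lemma \ref{lem:round} to $G^T$, and then Lemma \ref{lem:inv}. With probability at least $e^{-o(n)}q_n-2e^{-Mn}$, there is $y$ with $\sum_j\ell_j(a^j\cdot y)\le4\delta n$.

Assume also that the two events of Lemma \ref{lem:corr} hold. By (b), there is $x$ with $\|x\|_2\le\rho$ such that $y+x$ satisfies all but $\eps_1n$ of the equations indexed by $K$. By (a), $\sum_{j\in Z}\ell_j(a^j\cdot(y+x))\le\kappa\eps_1n$. So $a^j\cdot(y+x)\in U$ for all but $\eps_1n$ indices $j\in Z$.

Part (b) also shows that the finitely many subspaces $\operatorname{range}(A_K^T)+\R^J$, with $J\subset K$ and $|J|\le\eps_1n$, cover a neighborhood of zero in $\R^K$. One of them is therefore all of $\R^K$. For that $J$, the matrix $A_{K\setminus J}$ is injective.

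Thus $A$ becomes $U$-certified after deleting at most $3\eps_1n$ columns. Each fixed deletion of this size leaves a problem that contains a copy of the original one. A union bound over the deletions finishes the proof.
\end{proof}

Suppose $\psi<1$, and take $\tau>1$ close to $1$, $U_0=[-1/\tau,1/\tau]$ and $U=(-1,1)$. A $U_0$-certificate satisfies $\|G^Ty\|_2\le\sqrt{2n}$. By (G), its norm is bounded by a constant $L$ outside an event of probability $e^{-Mn}$. For small $\eps$ and large $M$, Lemma \ref{lem:cert} and Section \ref{sec:stable} give
\[
\liminf n^{-1}\log q_n\ge\Psi\big(d-3\eps,\ \tau^2(s+2\eps),\ z+\eps\big).
\]
Letting $\eps\to0$ and $\tau\to1$ in Lemma \ref{lem:transfer}, we obtain, for every admissible law and all signs,
\begin{equation}\label{corlower}
\liminf n^{-1}\log P_{cor}\ge\Psi .
\end{equation}

\subsubsection{Shifted boxes}

For the reverse inequality we need a Gaussian estimate that holds however the constraints are shifted. For $\gamma>0$ and a set $Q$, put
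\[
W_\gamma(Q)=E\exp\big(-\dist(g,Q)^2/(2\gamma)\big),
\]
where $g$ is standard normal in the ambient space of $Q$. With $A_0=\sqrt{1+1/\gamma}$, define for all real $r$
\[
w_2(r)=A_0^{-1}e^{-r^2/(2(1+\gamma))},\qquad
w_1(r)=\erf\frac r{\sqrt2}+w_2(r)\erfc\frac r{\sqrt2A_0}.
\]
These are the functions $w_1,w_2$ of \cite{S16}. Direct integration and differentiation give
\begin{equation}\label{Ww}
W_\gamma(\{r\})=w_2(r)=w_2(-r),\qquad W_\gamma([l,r])=\tfrac12\big(w_1(r)+w_1(-l)\big),
\end{equation}
\begin{equation}\label{deriv}
(1+\gamma)w_2'=-rw_2,\qquad
(1+\gamma)w_1'=\sqrt{\tfrac2\pi}\,e^{-r^2/2}-rw_2\erfc\tfrac r{\sqrt2A_0}=2w_2\,E(A_0g-r)_+ .
\end{equation}

For $s,z>0$ set
\[
\Lambda(\gamma;f,s,z)=\max_{\nu\ge0}\{z\log w_1(\nu)+s\log w_2(\nu)\}-f\log A_0 .
\]
The expression in braces has positive derivative at $0$ and tends to $-\infty$, so its maximum is attained at a stationary point. The function $\Lambda$ is nonpositive and strictly increasing in $\gamma$. In $(f,s,z)$ it is homogeneous and convex, hence continuous.

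The functions $(|x|-\nu)_+^2/\gamma$ and $(x-\nu)^2/\gamma$ are jointly convex in $(x,\nu,\gamma)$. Marginals of log-concave functions are log-concave \cite{Pre}. Hence $\log w_1$ and $\log w_2$ are jointly concave in $\nu\ge0$ and $\gamma>0$, and $\Lambda$ is concave in $\gamma$.

\begin{lemma}\label{lem:ident}
If $\psi<1$, there is $\gamma_*>0$ with $\frac\alpha2\log(1+1/\gamma_*)+\Lambda(\gamma_*;f,s,z)=\Psi$.
\end{lemma}
\begin{proof}
Let $\bar y$ solve $\sqrt\pi(d+s)\bar ye^{\bar y^2}=z$. Since $\psi<1$, we have $\bar y<y_*$, so $z\erfc\bar y>d$. Comparison with \eqref{y01} gives $y_0<\bar y<y_1$. Choose $\gamma_*$ so that $A_0=y_1/y_0$, and put $\nu=\sqrt2y_1$. By \eqref{y01} and \eqref{deriv},
\[
w_2(\nu)=\frac{d\erf y_1}{(z-d)\erfc y_0},\qquad w_1(\nu)=\frac{z\erf y_1}{z-d},\qquad
(1+\gamma_*)w_1'(\nu)=\frac{\nu s\erf y_1}{z-d}.
\]
Thus $zw_1'/w_1+sw_2'/w_2=0$, and $\nu$ is the maximizer by concavity. Substitution gives \eqref{Psi}.
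\end{proof}

Now consider $N=N_f+N_s+N_z$ coordinates, where $N_s,N_z\ge1$, and a set $\Pi$ of $N_f$ of them. A \emph{labeling} is a vector $\omega\in\{0,\pm1\}^{\Pi^c}$ with exactly $N_s$ nonzero entries. Fix arbitrary real numbers $t_j$ for $j\in\Pi$, and $l_j\le r_j$ for $j\notin\Pi$. Define the box $Q_\omega=\prod_jQ_{\omega,j}$ by
\[
Q_{\omega,j}=\{t_j\}\ \ (j\in\Pi),\qquad
Q_{\omega,j}=\begin{cases}[l_j,r_j],&\omega_j=0,\\ \{r_j\},&\omega_j=1,\\ \{l_j\},&\omega_j=-1.\end{cases}
\]
Abbreviate $\Lambda_N(\gamma)=\Lambda(\gamma;N_f,N_s,N_z)$ and $\Gamma=2^{N_s}e^{H(N_s,N_z)}$.

\begin{lemma}\label{lem:box}
For all $\gamma>0$ and all choices of $t_j,l_j,r_j$, we have $\sum_\omega W_\gamma(Q_\omega)\le\Gamma e^{\Lambda_N(\gamma)}$.
\end{lemma}
\begin{proof}
Let $\nu$ be the maximizer in $\Lambda_N(\gamma)$, and put $a=N_z/w_1(\nu)$ and $b=N_s/w_2(\nu)$. Then $\nu$ is a stationary point of $\varphi=aw_1+bw_2$. By \eqref{deriv}, $\varphi'(r)$ has the sign of $2aE(A_0g-r)_+-br$, which is strictly decreasing on $\R$. Hence $\varphi(r)\le\varphi(\nu)=N_s+N_z$ for every real $r$. By \eqref{Ww},
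\[
aW_\gamma([l_j,r_j])+\tfrac b2W_\gamma(\{r_j\})+\tfrac b2W_\gamma(\{l_j\})=\tfrac12\big(\varphi(r_j)+\varphi(-l_j)\big)\le N_s+N_z .
\]
Multiply over $j\notin\Pi$, and keep only the terms that correspond to labelings:
\[
a^{N_z}(b/2)^{N_s}\sum_\omega\prod_{j\notin\Pi}W_\gamma(Q_{\omega,j})\le(N_s+N_z)^{N_s+N_z}.
\]
Each $j\in\Pi$ contributes a further factor $w_2(t_j)\le1/A_0$. Rearranging gives the claim.
\end{proof}

\begin{lemma}\label{lem:gordon}
Let $G$ be $m\times N$, and put $\Delta_\omega=\min_{\|v\|_2=1}\dist(G^Tv,Q_\omega)$. For every $\gamma_*>0$ there is $C=C(\gamma_*)$ such that, for all $\theta\ge0$,
\[
\sum_\omega P(\Delta_\omega\le\theta\sqrt N)\le C\sqrt N\,e^{C\theta N}\,\Gamma\,(1+1/\gamma_*)^{m/2}e^{\Lambda_N(\gamma_*)} .
\]
\end{lemma}
\begin{proof}
Let $g_0\in\R$, $g\in\R^m$ and $g'\in\R^N$ be standard normal, independent of each other and of $G$. Gordon's theorem \cite{Gor} states that, for continuous $\phi$ and with $v,w$ ranging over the unit spheres,
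\[
\min_v\max_w\{v^TGw+g_0+\phi(w)\}\quad\text{stochastically dominates}\quad\min_v\max_w\{g\cdot v+g'\cdot w+\phi(w)\}.
\]
Take $\phi(w)=-\max_{x\in Q_\omega}w\cdot x$. Since $Q_\omega$ is convex with empty interior, $\max_w\{w\cdot x+\phi(w)\}=\dist(x,Q_\omega)$ for every $x$. So, for $c>0$,
\begin{equation}\label{gordon}
e^{c^2/2}\,Ee^{-c\Delta_\omega}\le Ee^{c\|g\|_2}\;Ee^{-c\dist(g',Q_\omega)} .
\end{equation}
The inequality $2cx\le c^2(1+\gamma_*)+x^2/(1+\gamma_*)$ gives
\[
Ee^{c\|g\|_2}\le e^{c^2(1+\gamma_*)/2}(1+1/\gamma_*)^{m/2}.
\]
For $x\ge0$ we have $e^{-cx}=\int_0^\infty c(2\pi\gamma)^{-1/2}e^{-x^2/(2\gamma)-c^2\gamma/2}\,d\gamma$. Lemma \ref{lem:box} therefore gives
\begin{equation}\label{integral}
\sum_\omega Ee^{-c\dist(g',Q_\omega)}\le\Gamma\int_0^\infty\frac c{\sqrt{2\pi\gamma}}\,e^{\Lambda_N(\gamma)-c^2\gamma/2}\,d\gamma .
\end{equation}

Choose $c>0$ so that $c^2/2$ is a supergradient of the concave function $\Lambda_N$ at $\gamma_*$. Then $\gamma_*$ maximizes $\Lambda_N(\gamma)-c^2\gamma/2$. Taking $\nu=0$ shows that $\Lambda_N(\gamma)\ge-\frac N2\log(1+1/\gamma)$. It follows that
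\[
c^2\gamma_*/4\le\Lambda_N(\gamma_*)-\Lambda_N(\gamma_*/2)\le CN,
\]
so $c\le C\sqrt N$ after enlarging $C$. Since $\Lambda_N\le0$,
\[
\Lambda_N(\gamma)-\frac{c^2\gamma}2\le\Big(1-\frac1N\Big)\Big(\Lambda_N(\gamma_*)-\frac{c^2\gamma_*}2\Big)-\frac{c^2\gamma}{2N}.
\]
The integral in \eqref{integral} is thus at most $C\sqrt Ne^{\Lambda_N(\gamma_*)-c^2\gamma_*/2}$. Sum \eqref{gordon} over $\omega$ and insert these bounds. The terms in $c^2$ cancel, and Markov's inequality finishes the proof.
\end{proof}

\subsubsection{Handling the large coordinates of a certificate}

Put $R=\lfloor\sqrt n\rfloor$. For $y\in\R^m$, order the coordinates so that $|y_{(1)}|\ge|y_{(2)}|\ge\cdots$, and let $Y_r=(\sum_{i>r}y_{(i)}^2)^{1/2}$. Call $y$ \emph{steep} if it has more than $2R$ nonzero coordinates and
\[
|y_{(r+1)}|>n^{-1/10}Y_r\qquad\text{for all }0\le r<2R .
\]

\begin{lemma}\label{lem:steep}
The event that $A_S^Ty=\sigma$ for some steep $y$ is negligible, uniformly in $\sigma$ and in the position of $S$.
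\end{lemma}
\begin{proof}
Steepness gives $Y_{r+1}^2\le(1-n^{-1/5})Y_r^2$ for $r<2R$. Hence
\[
Y_{2R}\le e^{-Rn^{-1/5}/2}\,Y_R\le n^{-3}|y_{(R)}|.
\]
Rescale $y$ so that $|y_{(R)}|=1$, and let $I$ index its $2R$ largest coordinates. On the larger sign class of $S$, the products $a^j\cdot y$ have a common value $\nu$. By Lemma \ref{lem:round} for $A^T$, outside a negligible event at least $sn/4$ columns in that class are short. For these columns, the vectors $x_j=(a^j_I,1)\in\R^{2R+1}$ satisfy
\[
|x_j\cdot(y_I,-\nu)|\le2n^{-5/2}.
\]

Among these $x_j$, choose a basis $(x_j)_{j\in T}$ of their span with maximal volume. By Cramer's rule, all of them lie in $D_{I,T}=\sum_{j\in T}[-1,1]x_j$. This set lies in the slab $\{x:|x\cdot(y_I,-\nu)|\le1/n\}$.

Write $\mathcal Q(X,t)=\sup_xP(|X-x|\le t)$. The Kolmogorov--Rogozin inequality \cite{Rog} states that, for independent $X_i$,
\[
\mathcal Q\Big(\sum_iX_i,t\Big)\le C\Big(\sum_i(1-\mathcal Q(X_i,t))\Big)^{-1/2}.
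\]
At least $R$ coordinates of $y_I$ have modulus at least one, and $\xi$ is not constant. So, for an independent column $a$, the point $(a_I,1)$ falls in the slab with probability at most $C_\xi R^{-1/2}$. The same bound then holds for $D_{I,T}$.

We have found sets $I,T$ of size at most $2R+1$ with two properties. The set $D_{I,T}$ has probability at most $C_\xi R^{-1/2}$, and it contains $x_j$ for at least $sn/5$ indices $j\notin T$. These properties do not refer to $y$. For fixed $I,T$, conditioning on the columns in $T$ bounds their probability by $2^n(C_\xi R^{-1/2})^{sn/5}$. There are $e^{o(n)}$ choices of $I,T$.
\end{proof}

Keep $\Pi$ and $|S|$ fixed. A choice of $S$ and $\sigma$ is then a labeling $\omega$. Write $P_{cor}(\omega)$ for its success probability.

\begin{theorem}\label{thm:sum}
For every admissible law and $\alpha<\alpha_w$,
\[
\limsup\frac1n\log\sum_\omega P_{cor}(\omega)\le s\log2+H(s,z)+\Psi .
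\]
\end{theorem}
\begin{proof}
Fix a small $\delta>0$ and a large $M$. There are at most $3^n$ labelings, so we may discard uniformly negligible events for each of them.

\emph{Splitting a certificate.} Suppose \eqref{prog} succeeds for $\omega$. The $(-1,1)$-certificates form a nonempty, relatively open subset of an affine space of dimension $m-k>2R$. So some certificate $y$ has more than $2R$ nonzero coordinates. By Lemma \ref{lem:steep}, we may assume that it is not steep.

There are then $\nu>0$ and a set $I$ of fewer than $2R$ rows such that $v=\nu y_{I^c}$ is a $1$-flat unit vector. Put $u=\nu y_I$. We have no bounds on $u$ or $\nu$.

\emph{Counting the shifts.} Let $\pi(t)$ be obtained by clipping $t$ to $[-n,n]$ and rounding down to $\delta\mathbb Z$. This map is nondecreasing. Define boxes $Q_\omega$ from
\[
t_j=\pi(-a^j_I\cdot u),\qquad l_j=\pi(-\nu-a^j_I\cdot u),\qquad r_j=\pi(\nu-a^j_I\cdot u).
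\]
The certificate conditions imply $\pi(a^j_{I^c}\cdot v)\in Q_{\omega,j}$ for every $j$. For a short column, $|a^j_{I^c}\cdot v|\le2\sqrt n$, and so $\dist(a^j_{I^c}\cdot v,Q_{\omega,j})\le\delta$. Lemma \ref{lem:round} now gives a $2$-flat $\hat v\in\mathbb L_\delta$ with $\|\hat v\|_2\ge1/2$ and
\begin{equation}\label{event}
\sum_j\min\{\dist(a^j_{I^c}\cdot\hat v,Q_{\omega,j}),1\}\le5\delta n .
\end{equation}

Fix $I$ and condition on the rows in $I$. As $(u,\nu)$ varies, the array $(t_j,l_j,r_j)_j$ is constant on each face of an arrangement of $O(n^2/\delta)$ hyperplanes in a space of dimension at most $2R$. Such an arrangement has $n^{O(R)}=e^{o(n)}$ faces. So there are $e^{o(n)}$ possible arrays. The list of them depends neither on $\omega$ nor on the other rows. There are also only $e^{o(n)}$ sets $I$. It therefore suffices to bound the sum over $\omega$ of the probabilities that some $\hat v$ satisfies \eqref{event}, uniformly over deterministic arrays.

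\emph{The Gaussian estimate.} By Lemma \ref{lem:inv}, we may replace the rows outside $I$ by Gaussian rows, and $5\delta$ by $6\delta$. This costs a factor $e^{o(n)}$ and a total additive error $3^ne^{-Mn}$.

In the Gaussian event, all distances in \eqref{event} are at most $\sqrt\delta$ outside some set $J$ of $\lfloor6\sqrt\delta\,n\rfloor$ columns. Fix $J$, the restriction of $\omega$ to $J$, and the value of $\|\hat v\|_2^2\in(\delta^2/n)\mathbb Z$. The number of choices is $e^{o_\delta(1)n}$, where $o_\delta(1)\to0$ as $\delta\to0$.

Delete the columns in $J$, and divide $\hat v$ and the boxes by $\|\hat v\|_2$. Apply Lemma \ref{lem:gordon} with $\theta=2\sqrt\delta$ and with $\gamma_*$ from Lemma \ref{lem:ident}. The counts $N_f,N_s,N_z$ differ from $|\Pi|,|S|,|Z|$ by at most $|J|$. By continuity of $H$ and $\Lambda$, and by Lemma \ref{lem:ident}, the upper limit in the theorem is at most
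\[
\max\{s\log2+H(s,z)+\Psi+o_\delta(1),\ \log3-M\}.
\]
Let $M\to\infty$ and $\delta\to0$.
\end{proof}

\subsection{LDP results -- partial $\ell_1$}

We can now state the full result.

\begin{theorem}[Partial $\ell_1$'s LDP for i.i.d.\ entries]\label{thm:main}
Assume \eqref{regime}, with arbitrary deterministic support, signs and $\Pi$. Let the entries of $A$ be independent copies of a fixed variable $\xi$ with $E\xi=0$ and $E\xi^2=1$. Let $I_{ldp}$ be given by \eqref{y01} and \eqref{Psi}.
\begin{enumerate}
\item If $\alpha>\alpha_w$, then
\[
\lim_{n\to\infty}\frac{\log P_{err}}n=\max\{I_{ldp},\ \alpha\log p_\xi\}.
\]
\item If $\alpha<\alpha_w$, and either $\xi$ is symmetric or $|S_+|-|S_-|=o(n)$, then
\[
\lim_{n\to\infty}\frac{\log P_{cor}}n=I_{ldp}.
\]
\item If $\alpha<\alpha_w$, then without either assumption
\[
I_{ldp}-o(1)\le\frac{\log P_{cor}}n\le I_{ldp}+\frac1n\log\frac{2^{|S|}}{\binom{|S|}{|S_+|}}+o(1).
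\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is Theorem \ref{thm:upper}. The lower bounds in parts 2 and 3 are \eqref{corlower}.

The columns are exchangeable, so at least $\binom{|S|+|Z|}{|S|}\binom{|S|}{|S_+|}$ labelings have success probability $P_{cor}$. The first factor is $e^{nH(s,z)+o(n)}$. Theorem \ref{thm:sum} now gives the upper bound in part 3, whose extra term is $o(1)$ for balanced signs. If $\xi$ is symmetric, all $2^{|S|}\binom{|S|+|Z|}{|S|}$ labelings have the same success probability, and the extra term does not arise.
\end{proof}

\subsubsection{Laws with atoms}

Part 1 shows that no admissible law has a better failure exponent than the Gaussian law, and that every law without atoms has the same one. For uniform $\pm1$ entries, the failure and success exponents are $\max\{I_{ldp},-\alpha\log2\}$ and $I_{ldp}$.

Both terms of the maximum occur whenever $p_\xi>0$. Near the PT we have $I_{ldp}\to0$, so the Gaussian term is the larger. On the other hand, take $y=s^{-1/2}$ in the first minimum of \eqref{Psi2}. Since $\erfc y\le e^{-y^2}/y$ and the second minimum is nonnegative,
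\[
I_{ldp}\le1+\log2+\frac{\alpha-\beta}2\log\big((1-\eta)\beta\big).
\]
For fixed $\alpha$, this tends to $-\infty$ as $\beta\to0$ or $\eta\to1$. Beyond some point the failure exponent therefore equals $\alpha\log p_\xi$, and knowing a larger fraction $\eta<1$ of the support no longer improves it.

\subsubsection{Skewed laws with unbalanced signs}

We show that the assumption in part 2 cannot be dropped. Let $\eta=0$ and let all signs be positive. Up to a scale factor, which does not affect recovery, let $\xi$ equal $1$ with probability $1/3$ and $-1/2$ with probability $2/3$. Assume $d<z/3$.

With probability at least $3^{-|S|}/2$, the first row equals $1$ on all of $S$, and the set $Z_1\subset Z$ where it equals $1$ has at most $\lceil|Z|/3\rceil$ elements. Suppose that the other rows, restricted to $S\cup Z_1$, are $(-\infty,1)$-certified, with certificate $y'$. For small $t>0$, the vector $(1-t,ty')$ is then a $(-1,1)$-certificate for $A$, and \eqref{prog} succeeds.

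To estimate the probability of this, apply Lemma \ref{lem:transfer} to the smaller problem with $U_0=(-\infty,1-\kappa]$. For Gaussian $G$, the least norm solution of $G_S^Ty=\mathbf 1$ has squared norm $|S|/\chi^2$, where $\chi^2$ is chi-squared with at least two degrees of freedom. So, for $x>0$, this squared norm is at most $1/(2x^2)$ with probability at least $e^{-x^2|S|}$. Conditionally on such a $G_S$, the constraints in $Z_1$ hold independently, each with probability at least $1-\frac12\erfc((1-\kappa)x)$. Letting $\eps,\kappa\to0$ gives
\begin{equation}\label{skew}
\liminf n^{-1}\log P_{cor}\ge-s\log3-sx^2+\tfrac z3\log\big(1-\tfrac12\erfc x\big).
\end{equation}

By \eqref{Psi2}, $\limsup_{d\to0}\Psi\le\max_y\{-sy^2+z\log\erf y\}$. The maximizer $y$ tends to infinity as $\beta\to0$. Take $x^2=y^2-\log3$, so that $\erfc x\sim3\erfc y$. The right side of \eqref{skew} then exceeds this maximum by $z(\frac12+o(1))\erfc y>0$. For small $\beta$, and $\alpha$ close enough to $\beta$, we therefore have $\alpha<\alpha_w$ and $\liminf n^{-1}\log P_{cor}>I_{ldp}$.

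\section{Hidden partial $\ell_1$}\label{sec:hidden}

In the hidden partial $\ell_1$ of \cite{S13,S16}, one is given a set $\mathcal K$ of $k$ indices, of which only a fraction $\eta$ belongs to the support. One solves \eqref{prog} with $\mathcal K$ in place of $\Pi$.

\begin{theorem}[Hidden partial $\ell_1$'s LDP for i.i.d.\ entries]
Let $m/n\to\alpha$, $k/n\to\beta>0$ and $|\mathcal K\cap\operatorname{supp}\tilde x|/k\to\eta<1$, where $(2-\eta)\beta<\alpha<1$. Put $S=\operatorname{supp}\tilde x\setminus\mathcal K$. Then all three parts of Theorem \ref{thm:main} hold for the hidden partial $\ell_1$, with $\alpha_w$ and $I_{ldp}$ evaluated at
\[
\beta'=(2-\eta)\beta,\qquad\eta'=\frac1{2-\eta}.
\]
\end{theorem}
\begin{proof}
The criterion $\mu(A)>0$ does not involve the values of $\tilde x$ on the unpenalized coordinates. We may therefore take them all to be nonzero. The problem becomes a partial $\ell_1$ problem with $\Pi=\mathcal K$ and support $\mathcal K\cup S$, whose parameters are $\beta'$ and $\eta'$.
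\end{proof}

\section{Conclusion}

We have determined the failure exponent of the standard, partial and hidden partial $\ell_1$ for all centered i.i.d.\ entries of finite variance. It depends on the law only through $p_\xi$. For symmetric laws, and for arbitrary laws with balanced signs, the success exponent below the PT is exactly the Gaussian one. For skewed laws with unbalanced signs, the success exponent can depend on the law. In that case we have only the bounds in part 3 of Theorem \ref{thm:main}, and its exact value remains open.

\end{document}
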